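\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathfrak c_R}
\newcommand{\ft}{\mathfrak t}
\newcommand{\op}{{\rm op}}
\newcommand{\Id}{{\rm Id}}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\title{Efficient Drift Estimation from Gaussian Copies with Unknown Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marie proved an oracle inequality for the derivative of the common drift of $N$ correlated Gaussian processes. Its noise level is the mean absolute correlation of the copies, and its penalty depends on their covariance. We obtain the optimal noise level $(\one^\top\Gamma^{-1}\one)^{-1}$, the exact variance term and the leading constant $1$, with an estimator that uses neither the correlation matrix $\Gamma$ nor the covariance function of the noise. This holds for noises of infinite effective dimension. With $N$ models and a finite effective dimension $d\gtrsim N$, the leading constant is $1+O(N/d)$, whereas for white noise and $d<N$ no such inequality is possible. For fractional noise with any unknown Hurst parameter, the exact asymptotic minimax risk over Sobolev ellipsoids is attained.
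\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Fix $T>0$ and $N\geqslant 2$, and suppose that one observes $\mathbf X=(X^1,\dots,X^N)$, where
\begin{equation}\label{model}
X_t^i=b_0(t)+Z_t^i,\qquad t\in[0,T].
\end{equation}
The unknown function $b_0$ is absolutely continuous, with $b_0(0)=0$ and $b_0'\in\mathbb L^2([0,T])$. The $Z^i$ are jointly Gaussian copies of a centered continuous process $Z$ starting from $0$, and
\begin{equation}\label{separable}
\E(Z_s^iZ_t^k)=\Gamma^{i,k}R(s,t),
\end{equation}
where $R$ is the covariance function of $Z$ and $\Gamma$ is a correlation matrix. The aim is to estimate $b_0'$. As shown in Marie \cite{M}, this problem arises from linear (fractional) diffusions in finance and pharmacokinetics.

Let $(\varphi_j)_{j\geqslant1}$ be an orthonormal basis of $\mathbb L^2([0,T])$ made of functions of bounded variation, and let $\Pi_m$ be the orthogonal projection onto $\mathcal S_m={\rm span}\{\varphi_1,\dots,\varphi_m\}$. Put
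\[
\|\tau\|_R^2=\E\Big[\Big(\int_0^T\tau\,dZ\Big)^2\Big],\qquad
V(m)=\sum_{j\leqslant m}\|\varphi_j\|_R^2,\qquad
\mathfrak R_N=\frac1{N^2}\sum_{i,k}|\Gamma^{i,k}|.
\]
The main theorem of \cite{M} (Theorem 4.8) assumes that the $\varphi_j$ are $C^1$, that $\|\tau\|_R^2\leqslant\cR\|\tau\|^2$ for $C^1$ functions, and that $\mathfrak R_N\to0$. It states that a penalized projection estimator $\widehat b'$, computed from the mean $\overline X$ of the copies, satisfies
\begin{equation}\label{marie}
\E\|\widehat b'-b_0'\|^2\lesssim
\min_{1\leqslant m\leqslant N}\{\|b_0'-\Pi_mb_0'\|^2+m\mathfrak R_N\}+\mathfrak R_N.
\end{equation}
The penalty depends on $\cR$ and $\mathfrak R_N$. (In \cite{M}, our $\Gamma$ is written $\Gamma_\star$, and $\mathfrak R_N$ carries a factor depending only on $R$.)

When $\Gamma$ is known, generalized least squares reduce the sample, without loss of information, to a single path of $b_0+\eps Z$, where
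\[
\eps^2=\min\{w^\top\Gamma w: w^\top\one=1\}\leqslant\mathfrak R_N .
\]
For invertible $\Gamma$, $\eps^2=(\one^\top\Gamma^{-1}\one)^{-1}$. This number can be of order $1/N$ while $\mathfrak R_N$ decays like an arbitrarily small power of $N$, or not at all. Throughout, we assume that $0<\eps<1$. If $\eps=0$ then a combination of the copies equals $b_0$, and if $\eps=1$ then all the copies coincide.

For diffusions with correlated Brownian motions, Comte and Marie \cite{CM} also obtain bounds in terms of $\mathfrak R_N$. In their Section 2 they accept a loss of efficiency, because maximum likelihood would require knowing $\Gamma$. Comte and Neubert \cite{CN} study a related regression model with common noise. For model selection under dependent Gaussian noise, Caron et al.\ \cite{CDM} obtain the exact variance term up to a complexity weight, with a leading constant larger than $1$ and a penalty depending on the covariance. In white noise of known level, Bellec and Yang \cite{BY} reach the constant $1$, with a remainder of the order of the noise variance, by $Q$-aggregation (see also \cite{DRZ,B}). Cavalier and Tsybakov \cite{CT} compete with all monotone filters when the coordinates are independent with known variances. Finally, estimating the optimal weights from residuals is classical in the growth curve model \cite{K,GA} and in array processing \cite{RMB}, where the resulting variance inflation is known. These computations use independent, identically distributed, signal-free residuals, which Model (\ref{model}) does not provide.

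We show that $\eps^2$ can be reached without knowing $\Gamma$ or $R$. The estimator learns the weights from high-frequency coefficients, computes a penalty from differences between copies, and averages the selected estimator over the calibration constant of the penalty. The results are the following.
\begin{enumerate}
\item Under the condition of \cite{M} on $R$, and if $V(\infty)=\infty$, an estimator $\widetilde b'$ depending on the data alone satisfies
\begin{equation}\label{headline}
\E\|\widetilde b'-b_0'\|^2\leqslant
\min_{m\geqslant0}\{\|b_0'-\Pi_mb_0'\|^2+\eps^2V(m)\}+C\cR\eps^2
\end{equation}
for all $N\geqslant2$ and all $\Gamma$, with $C$ universal (Theorem \ref{main}). Since $V(m)\leqslant\cR m$, this implies the bound (\ref{marie}) for $\widetilde b'$. The condition $V(\infty)=\infty$ holds for the Brownian and fractional noises of \cite{M}. The theorem also covers unbounded $R$ and monotone filters.
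\item A version using finitely many coefficients holds as soon as their effective dimension exceeds a multiple of $N$ (Theorem \ref{finite}). It applies to discrete observations, and requires nothing of the conditioning of $\Gamma$ or of the smoothness of $b_0'$.
\item The order $N$ of this threshold cannot be improved (Theorem \ref{lower}).
\item For fractional noise with any Hurst parameter $H\in(0,1)$, and Sobolev smoothness $\beta$, the rate is $(\eps^2)^{2\beta/(2\beta+2-2H)}$ with the exact minimax constant (Corollary \ref{pinsker}). The bound (\ref{marie}) gives $\mathfrak R_N^{2\beta/(2\beta+1)}$, for $H\geqslant1/2$ only.
\end{enumerate}
Like (\ref{marie}), these results rely on Gaussianity and on (\ref{separable}). The universal constants are not optimized.

Section \ref{sec_prelim} gathers the tools, Section \ref{sec_examples} describes two families of models, and Section \ref{sec_main} contains the estimator and the main results.

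\medskip\noindent{\bf Notations.}
\begin{enumerate}
\item $\|\cdot\|$ is the $\mathbb L^2$-norm, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the operator and Frobenius norms.
\item $I_{k,m}=\{j:k\wedge m<j\leqslant k\vee m\}$. For a sequence $W$, $W(I)=\sum_{j\in I}W_j$. A set of indices used as a subscript selects the corresponding coordinates or rows.
\item $C$ is a universal constant and $C_\kappa$ depends only on $\kappa$. Both may change from line to line.
\end{enumerate}

\section{Preliminaries on Gaussian vectors and aggregation}\label{sec_prelim}
All integrands have bounded variation and all integrators are continuous, so integrals are limits of Riemann sums. Integrals against the $Z^i$ are therefore jointly Gaussian, and they inherit the product form (\ref{separable}) of the covariance.

For a positive semidefinite $N\times N$ matrix $S$, let $\eps^2(S)$ be the minimum of $w^\top Sw$ subject to $w^\top\one=1$, and let $w(S)$ be a minimizer. Let $r(S)$ be the rank of the form $S$ on $\one^\perp$, and choose $q_1(S),\dots,q_{r(S)}(S)\in\one^\perp$ orthonormal for this form. For $S=\Gamma$ we write $w_\star$, $r$ and $q_\ell$. Since the copies do not all coincide, $1\leqslant r<N$.

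\begin{lemma}\label{reduction}
The processes $(w_\star^\top\mathbf X-b_0)/\eps$ and $q_1^\top\mathbf X,\dots,q_r^\top\mathbf X$ are independent copies of $Z$. Moreover, $\one^\perp$ is the direct sum of ${\rm span}\{q_1,\dots,q_r\}$ and a space on which $x^\top\mathbf X=0$ almost surely.
\end{lemma}
\begin{proof}
Minimality gives $q^\top\Gamma w_\star=0$ for $q\in\one^\perp$. By (\ref{separable}), the listed Gaussian processes are centered and uncorrelated, with covariance $R$. The second space is $\one^\perp\cap\ker\Gamma$.
\end{proof}

For $\lambda>0$ and $\kappa\in[0,1)$, set
\[
\Psi(x)=\lambda(1+x/\lambda)^\kappa,\qquad\overline\kappa=(1+\kappa)/(1-\kappa).
\]

\begin{lemma}\label{maximal}
Let $\xi$ be a centered Gaussian vector of $\R^M$ with variances $v_j$. Assume that, for every $k$, the covariance matrix of $(\xi_1,\dots,\xi_k)$ has operator norm at most $\Psi(v_1+\dots+v_k)$. Let $\theta\in\R^M$, $a_j=\theta_j^2+v_j$, $\delta\in(0,1]$, $0\leqslant m\leqslant M$, and
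\[
\mathcal D_{m,\delta}(W)=\max_{0\leqslant k\leqslant M}\{|W(I_{k,m})|-\delta a(I_{k,m})\}\geqslant0.
\]
For $W=(\xi_j^2-v_j)_j$ and for $W=(\theta_j\xi_j)_j$,
\[
\E\,\mathcal D_{m,\delta}(W)\leqslant C_\kappa\delta^{-\overline\kappa}\Psi(v_1+\dots+v_m).
\]
\end{lemma}
\begin{proof}
Put $\mathfrak v=v_1+\dots+v_m$ and $p=4/(1-\kappa)$. We use two known results. First, the $\mathbb L^p$-norm of a Gaussian polynomial of degree at most $2$ is at most $p-1$ times its $\mathbb L^2$-norm \cite[Chapter 5]{J}. Second, if $\E|W(I)|^p\leqslant(Ka(I))^{p/2}$ for all subintervals $I$ of an interval $J$, with $p>2$, then $\E\max_I|W(I)|^p\leqslant C_p(Ka(J))^{p/2}$ \cite[Theorem 1]{Mo}.

For $x>0$, let $J_x$ be the union of the $I_{k,m}$ with $a(I_{k,m})\leqslant x$, and let $W^*(x)$ be the maximum of $|W(I_{k,m})|$ over these sets. Then $J_x$ is an interval and $a(J_x)\leqslant2x$. For an interval $I\subset J_x$, the covariance matrix $K_I$ of $\xi_I$ has norm at most $\Psi(\mathfrak v+x)$. The variance of $W(I)$ is $2\tr(K_I^2)$ or $\theta_I^\top K_I\theta_I$, hence at most $2\Psi(\mathfrak v+x)a(I)$. Therefore
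\[
\E\,W^*(x)^p\leqslant C_\kappa(x\Psi(\mathfrak v+x))^{p/2}.
\]
Let $t=(2/\delta^2)^{1/(1-\kappa)}$ and $x_i=2^it\Psi(\mathfrak v)$ for $i\geqslant0$. Since $\Psi(\mathfrak v)\leqslant\lambda+\mathfrak v$,
\[
\Psi(\mathfrak v+x_i)\leqslant(2^{i+1}t)^\kappa\Psi(\mathfrak v)\leqslant2^{i\kappa}\delta^2x_0.
\]
Now $\mathcal D_{m,\delta}(W)\leqslant W^*(x_0)+\sum_{i\geqslant1}(W^*(x_i)-\delta x_{i-1})_+$. Using $(z-b)_+\leqslant z^p/b^{p-1}$, we get
\[
\E\,\mathcal D_{m,\delta}(W)\leqslant C_\kappa\delta x_0\sum_{i\geqslant0}2^{i(1-p(1-\kappa)/2)}=2C_\kappa\delta x_0,
\]
which is the claimed bound.
\end{proof}

\begin{lemma}\label{gauss}
Let $\zeta$ be a centered Gaussian vector whose covariance has operator norm at most $c$, with $\E|\zeta|^2\leqslant t$. Put $d=t/c$.
\begin{enumerate}
\item For $\delta\in(0,1]$, $\mathbb P(||\zeta|^2-\E|\zeta|^2|>\delta t)\leqslant2e^{-\delta^2d/16}$.
\item If the columns of $D$ are $r$ independent copies of $\zeta$, then $\E\|D\|_\op^2\leqslant C(t+cr)$.
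\item If $\E|\zeta|^2\geqslant t/2$ and $d\geqslant28$, then $\E|\zeta|^{-12}\leqslant Ct^{-6}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cite[Lemma 1]{LM}, $|\zeta|^2$ deviates from its mean by more than $2\sqrt{ctx}+2cx$ with probability at most $2e^{-x}$. This gives (1). It also gives (2), by a union bound over a $1/2$-net of the unit sphere of $\R^r$ with at most $5^r$ points. For (3), let $\lambda_i$ be the eigenvalues of the covariance. Concavity of the logarithm and Bernoulli's inequality give, for $u>0$,
\[
\E e^{-u|\zeta|^2}=\prod_i(1+2u\lambda_i)^{-1/2}\leqslant(1+2uc)^{-d/4}\leqslant(1+ut/14)^{-7}.
\]
Integrate against $u^5du/5!$.
\end{proof}

The last tool is deterministic. Let $\mathcal H_M$ be the set of sequences with $1\geqslant h_1\geqslant\dots\geqslant h_M\geqslant0$ and $h_j=0$ for $j>M$. Given $y\in\R^M$, $\widehat v\in\R_+^M$ and $\nu\in(0,1/2]$, define
\begin{equation}\label{selection}
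\widehat m(u)=\min\operatorname*{argmin}_{0\leqslant m\leqslant M}\sum_{j\leqslant m}(\widehat v_j-uy_j^2),
\qquad
\widehat h_j=\frac1{1-\nu}\int_{\nu/2}^{1-\nu/2}\one_{j\leqslant\widehat m(u)}\,du.
\end{equation}
So $\widehat m(u)$ is the dimension selected by the penalty $u^{-1}\sum_{j\leqslant m}\widehat v_j$. The next proof identifies $\widehat h$ with a $Q$-aggregate, by the level-set argument familiar from isotonic regression, and then follows \cite[Lemma 5.1]{BY}.

\begin{lemma}\label{aggregation}
Write $y=\theta+\xi$, and let $\mathcal L(h)=\sum_{j\leqslant M}(h_jy_j-\theta_j)^2$ and
\[
\Delta_m=\max_{0\leqslant k\leqslant M}\sum_{j\in I_{k,m}}\big[2\,{\rm sign}(k-m)(y_j\xi_j-\widehat v_j)-\nu y_j^2\big].
\]
For every $g\in\mathcal H_M$, with $g_0=1$,
\[
\mathcal L(\widehat h)\leqslant\mathcal L(g)+2\nu\sum_{j\leqslant M}g_j(1-g_j)y_j^2+\sum_{m=0}^M(g_m-g_{m+1})\Delta_m.
\]
\end{lemma}
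\begin{proof}
For $h\in\mathcal H_M$, and with $u_t=1-\nu/2-(1-\nu)t$, consider
\[
Q(h)=\sum_j\big[((1-\nu)h_j^2-(2-\nu)h_j)y_j^2+2h_j\widehat v_j\big]
=2\int_0^1\sum_{j:h_j>t}(\widehat v_j-u_ty_j^2)\,dt.
\]
If $k<\widehat m(u)$, then $\sum_{k<j\leqslant\widehat m(u)}(\widehat v_j-u'y_j^2)<0$ for all $u'\geqslant u$, so $\widehat m$ is nondecreasing. Hence $\{j:\widehat h_j>t\}=\{1,\dots,\widehat m(u_t)\}$ for almost every $t$, and $\widehat h$ minimizes $Q$ on the convex set $\mathcal H_M$. Since $1-\nu\geqslant\nu$, it follows that $Q(\widehat h)\leqslant Q(g)-\nu\sum_j(\widehat h_j-g_j)^2y_j^2$. Moreover,
\[
\mathcal L(h)=Q(h)+|\theta|^2+2\sum_jh_j(y_j\xi_j-\widehat v_j)-\nu\sum_jh_j(1-h_j)y_j^2.
\]
Thus $\mathcal L(\widehat h)-\mathcal L(g)-2\nu\sum_jg_j(1-g_j)y_j^2$ is at most
\[
\sum_j\big[2(\widehat h_j-g_j)(y_j\xi_j-\widehat v_j)-\nu(\widehat h_j+g_j-2\widehat h_jg_j)y_j^2\big].
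\]
This expression is affine in $\widehat h$ and in $g$ separately. At $\widehat h=(\one_{j\leqslant k})_j$ and $g=(\one_{j\leqslant m})_j$ it equals the sum defining $\Delta_m$. Every element of $\mathcal H_M$ is a convex combination of such sequences, and for $g$ the weights are $g_m-g_{m+1}$.
\end{proof}

\section{Some correlation structures and noises in Model (\ref{model})}\label{sec_examples}
Our assumption on $R$ is that, for some $\cR>0$ and $\kappa\in[0,1)$,
\begin{equation}\label{cond}
\|\tau\|_R^2\leqslant\cR(1+V(k)/\cR)^\kappa\|\tau\|^2
\qquad\text{for all $k\geqslant1$ and $\tau\in\mathcal S_k$}.
\end{equation}
The setting of \cite{M} gives $\kappa=0$, since a finite orthonormal $C^1$ family can be completed into a $C^1$ basis. With $\kappa=1$, (\ref{cond}) would hold for every $R$.

\subsection{A common factor with unequal loadings}\label{sec_factor}
Let $Z^i=\rho_i\widetilde Z^0+(1-\rho_i^2)^{1/2}\widetilde Z^i$, where the $\widetilde Z^i$ are independent copies of $Z$ and the $\rho_i\in[0,1)$ are not all equal. Put $\mu_p=N^{-1}\sum_i\rho_i^p$.

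\begin{proposition}\label{factor}
One has $\mu_1^2\leqslant\mathfrak R_N\leqslant\mu_1^2+1/N$ and $\eps^2\leqslant\mu_2/(N(\mu_2-\mu_1^2))$.
\end{proposition}
\begin{proof}
The first claim follows from $\Gamma^{i,k}=\rho_i\rho_k$ for $i\neq k$. The weights $w_i=(\mu_2-\mu_1\rho_i)/(N(\mu_2-\mu_1^2))$ sum to $1$ and satisfy $\sum_iw_i\rho_i=0$. So $\eps^2\leqslant|w|^2$, which is the second claim.
\end{proof}

For $\rho_i=(i+1)^{-\alpha}$ with $0<\alpha<1/2$, this gives $\mathfrak R_N\asymp N^{-2\alpha}$ and $\eps^2=O(1/N)$. If the $\rho_i$ alternate between two values, then $\mathfrak R_N\asymp1$ and still $\eps^2=O(1/N)$. In this model $\overline X$ has the law of $b_0+\mathfrak R_N^{1/2}Z$, so the gap cannot be closed by a finer analysis of estimators based on $\overline X$.

\subsection{Fractional noise with a random effect}\label{sec_fbm}
Let $Z_t=\phi t+\sigma B_t$, where $\sigma>0$, $B$ is a fractional Brownian motion with Hurst parameter $H\in(0,1)$, and $\phi\sim\mathcal N(0,\sigma_\phi^2)$ is independent of $B$, with $\sigma_\phi\geqslant0$. Take the trigonometric basis, in which $\varphi_j$ has angular frequency $\omega_j=2\pi\lfloor j/2\rfloor/T$. Put
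\[
\mathcal F\tau(\omega)=\int_0^T\tau(t)e^{-i\omega t}dt,\qquad
J_s(\tau)=\frac1{2\pi}\int_\R|\mathcal F\tau(\omega)|^2|\omega|^sd\omega\quad(|s|<1).
\]
The spectral representation of $B$ (see \cite{PT}) gives, for step functions,
\begin{equation}\label{spectral}
\|\tau\|_R^2=\sigma_\phi^2\Big(\int_0^T\tau\Big)^2+\sigma^2c_HJ_{1-2H}(\tau),
\qquad c_H=\sin(\pi H)\int_0^\infty x^{2H}e^{-x}dx.
\end{equation}
This extends to bounded variation by dominated convergence, because the Fourier transforms of the step approximations of $\tau$ are uniformly $O(1\wedge|\omega|^{-1})$. Set $\gamma=2-2H$ and $\mathfrak a=\sigma^2c_H(\pi/T)^{1-2H}$.

\begin{proposition}\label{fbm}
As $j\to\infty$, $J_s(\varphi_j)\sim\omega_j^s$ and $\|\varphi_j\|_R^2\sim\mathfrak aj^{\gamma-1}$. Moreover, $V(\infty)=\infty$, and (\ref{cond}) holds with $\kappa=(1-2H)_+/\gamma$.
\end{proposition}
\begin{proof}
The function $|\mathcal F\varphi_j|^2/(2\pi)$ is a probability density, and it is $O((|\omega|-\omega_j)^{-2})$ uniformly in $j$. For $\delta\in(0,1)$, its integral against $1+|\omega/\omega_j|^s$ over $\{||\omega|/\omega_j-1|>\delta\}$ is therefore $O(1/\omega_j)$. This gives both equivalences, and $V(k)\asymp k^\gamma$.

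Let $\tau\in\mathcal S_k$ with $\|\tau\|=1$. It remains to show that $J_{1-2H}(\tau)=O(k^{(1-2H)_+})$. For $H\geqslant1/2$, use $|\mathcal F\tau|^2\leqslant T$ on $|\omega|\leqslant1$ and Plancherel's identity elsewhere. For $H<1/2$, the range $|\omega|\leqslant k$ contributes at most $k^{1-2H}$. On the remaining range, use $|\omega\mathcal F\tau|\leqslant2\|\tau\|_\infty+|\mathcal F(\tau')|$, with $\|\tau\|_\infty^2=O(k)$ and $\|\tau'\|^2=O(k^2)$. Its contribution is $O(k\cdot k^{-2H}+k^2\cdot k^{-1-2H})$.
\end{proof}

\section{Adaptive estimators of $b_0'$}\label{sec_main}
Let $Y_j=\int_0^T\varphi_j\,d\mathbf X\in\R^N$. Given a positive semidefinite matrix $S$, which stands for a multiple of $\Gamma$, set
\[
y_j=w(S)^\top Y_j,\qquad
\widehat v_j=\frac{\eps^2(S)}{r(S)}\sum_{\ell\leqslant r(S)}(q_\ell(S)^\top Y_j)^2,\qquad
\widetilde b'_{S,M}=\sum_{j\leqslant M}\widehat h_jy_j\varphi_j,
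\]
where $\widehat h$ is defined by (\ref{selection}). The estimator does not involve $R$, and it is unchanged when $S$ is multiplied by a positive number. The default value of $\nu$ is $1/2$.

From now on,
\[
\theta_j=\langle b_0',\varphi_j\rangle,\qquad v_j=\eps^2\|\varphi_j\|_R^2,\qquad a_j=\theta_j^2+v_j,\qquad\lambda=\cR\eps^2.
\]
We denote by $y_j^\star=\theta_j+\xi_j$ and $v_j^\star$ the values of $y_j$ and $\widehat v_j$ for $S=\Gamma$. The risk of $\sum_jg_jy_j^\star\varphi_j$ is $\mathcal R(g)=\sum_{j\geqslant1}[(1-g_j)^2\theta_j^2+g_j^2v_j]$. The two benchmarks are
\[
\mathcal O_M=\min_{0\leqslant m\leqslant M}\{\|b_0'-\Pi_mb_0'\|^2+\eps^2V(m)\},\qquad
\mathcal O_M^{\rm mon}=\min_{g\in\mathcal H_M}\mathcal R(g).
\]
For $M=\infty$ they are defined as the decreasing limits.

\subsection{An oracle inequality at the optimal noise level}

\begin{theorem}\label{main}
Assume (\ref{cond}), and let $\nu\in(0,1/2]$.
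\begin{enumerate}
\item For every finite $M$, the estimator $\widetilde b'=\widetilde b'_{\Gamma,M}$ satisfies
\begin{align}
\E\|\widetilde b'-b_0'\|^2&\leqslant\mathcal O_M+C_\kappa\nu^{-\overline\kappa}\Psi(\mathcal O_M),\label{oracle1}\\
\E\|\widetilde b'-b_0'\|^2&\leqslant(1+2\nu)\mathcal O_M^{\rm mon}+C_\kappa\nu^{-\overline\kappa}\Psi(\mathcal O_M^{\rm mon}).\label{oracle2}
\end{align}
\item If $V(\infty)=\infty$, then almost surely
\[
\widehat\Gamma:=\lim_{n\to\infty}\frac{N\sum_{j\leqslant n}Y_jY_j^\top}{\sum_{j\leqslant n}|Y_j|^2}=\Gamma .
\]
The estimator $\widetilde b'=\widetilde b'_{\widehat\Gamma,\infty}$, which uses none of $\Gamma$, $R$, $\cR$ and $\kappa$, is well defined and satisfies (\ref{oracle1}) and (\ref{oracle2}) with $M=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Step 1 (a bound for every filter).} By Lemma \ref{reduction} and (\ref{cond}), Lemma \ref{maximal} applies to $\xi$. Let $\mathcal D$ be the largest of the values of $\mathcal D_{m,\delta}$ at the sequences $(\theta_j\xi_j)$, $(\xi_j^2-v_j)$ and $(v_j^\star-v_j)$. The third sequence is an average of $r$ sequences distributed as the second, and $\mathcal D_{m,\delta}$ is convex. Hence
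\begin{equation}\label{ED}
\E\mathcal D\leqslant C_\kappa\delta^{-\overline\kappa}\Psi(\eps^2V(m)).
\end{equation}
We have $y_j^\star\xi_j-v_j^\star=\theta_j\xi_j+(\xi_j^2-v_j)-(v_j^\star-v_j)$ and $(y_j^\star)^2=a_j+2\theta_j\xi_j+(\xi_j^2-v_j)$. As $6+3\nu\leqslant8$, for $I=I_{k,m}$ and $s=\pm1$,
\begin{equation}\label{drift}
\sum_{j\in I}\big[2s(y_j^\star\xi_j-v_j^\star)-\nu(y_j^\star)^2\big]\leqslant8\mathcal D+(8\delta-\nu)a(I).
\end{equation}
With $\delta=\nu/8$, this gives $\E\Delta_m\leqslant C_\kappa\nu^{-\overline\kappa}\Psi(\eps^2V(m))$. By Lemma \ref{aggregation} and the concavity of $\Psi$, for every $g\in\mathcal H_M$,
\begin{equation}\label{filter}
\E\|\widetilde b'_{\Gamma,M}-b_0'\|^2\leqslant\mathcal R(g)+2\nu\sum_jg_j(1-g_j)a_j+C_\kappa\nu^{-\overline\kappa}\Psi\Big(\sum_jg_jv_j\Big).
\end{equation}

{\bf Step 2 (choice of the filter).} Taking $g=(\one_{j\leqslant m})_j$ gives (\ref{oracle1}). Now let $g$ minimize $\mathcal R$ on $\mathcal H_M$. On a maximal interval $I$ where $g$ takes a constant value $c\in(0,1)$, optimality in $c$ gives $cv(I)=(1-c)|\theta_I|^2$. Then $I$ contributes exactly $cv(I)$ to each of $\mathcal R(g)$, $\sum_jg_j(1-g_j)a_j$ and $\sum_jg_jv_j$. An index with $g_j\in\{0,1\}$ contributes no more to the last two sums than to the first. Both sums are thus at most $\mathcal R(g)$, and (\ref{filter}) gives (\ref{oracle2}).

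{\bf Step 3 (unknown $\Gamma$).} Let $\zeta_j=\int_0^T\varphi_jdZ$. Apply Lemma \ref{maximal} with $m=0$ and $\theta=0$, and let $M\to\infty$. For every $\delta\in(0,1]$, monotone convergence shows that $\sup_n\{|\sum_{j\leqslant n}\zeta_j^2-V(n)|-\delta V(n)\}$ is almost surely finite. So $\sum_{j\leqslant n}\zeta_j^2/V(n)\to1$ almost surely. For $x\in\R^N$, the sequence $(x^\top Y_j)_j$ has the law of $(\theta_jx^\top\one+(x^\top\Gamma x)^{1/2}\zeta_j)_j$. Since $\sum_j\theta_j^2<\infty$,
\[
\frac1{V(n)}\sum_{j\leqslant n}(x^\top Y_j)^2\longrightarrow x^\top\Gamma x\quad\text{almost surely}.
\]
Polarization and $\tr\Gamma=N$ give $\widehat\Gamma=\Gamma$. The same limit shows that
\[
\sum_{j\leqslant m}\big(v_j^\star-(1-\nu/2)(y_j^\star)^2\big)\sim\nu\eps^2V(m)/2\longrightarrow\infty.
\]
So, for $M=\infty$, $\widehat m(u)$ exists and is bounded in $u\leqslant1-\nu/2$. Almost surely, $\widetilde b'_{\widehat\Gamma,\infty}=\widetilde b'_{\Gamma,M}$ for all large $M$, and Fatou's lemma concludes.
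\end{proof}

\begin{remark}
\begin{enumerate}
\item For $\kappa=0$ and $\nu=1/2$, part (2) gives (\ref{headline}). The identification of $\Gamma$ is a limit theorem of L\'evy--Baxter type. For Brownian noise it is the counterpart of the usual quadratic covariation.
\item The remainder in (\ref{headline}) has the right order, even when $\Gamma$ and $R$ are known. Let $Z$ be a Brownian motion and $b_0'\in\{0,2\eps\varphi_1\}$. The two benchmarks are $0$ and $\eps^2$, and the likelihood ratio has second moment $e^4$. Suppose an estimator has excess risk at most $c\eps^2$ at both points. Bounding the mean of its first coefficient by the Cauchy--Schwarz inequality, as in \cite{BL}, gives $2\leqslant\sqrt{1+c}+e^2\sqrt c$. Hence $c>1/100$.
\end{enumerate}
\end{remark}

\subsection{Estimation from finitely many coefficients}
When $V(\infty)<\infty$, or when only $Y_1,\dots,Y_n$ are available, Step 3 above no longer applies. For $M<n$, we use instead
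\[
\widehat S=\sum_{M<j\leqslant n}Y_jY_j^\top.
\]
This matrix is biased by the signal, and it is dependent on $Y_1,\dots,Y_M$. The next theorem shows that the cost is controlled by
\[
\eta=\frac{\cR N+V(M)}{\ft},\qquad\text{where }\ft=V(n)-V(M).
\]
We call $d=\ft/\cR$ the effective dimension. For the collection of \cite{M}, that is $M=N$, one has $\eta\leqslant2N/d$.

\begin{theorem}\label{finite}
There are universal constants $\eta_0,C>0$ with the following property. Assume (\ref{cond}) with $\kappa=0$, and take $\nu=1/2$. If $\eta\leqslant\eta_0$, then for every $b_0$ and every $\Gamma$,
\[
\E\|\widetilde b'_{\widehat S,M}-b_0'\|^2\leqslant(1+C\eta)\,\mathcal O_M+C\cR\eps^2.
\]
\end{theorem}
\begin{proof}
Take $\delta=1/100$ and $\eta_0=\delta^2/300$. Note that $r\leqslant\eta d$, $V(M)\leqslant\eta\ft$ and $d\geqslant1/\eta$. Let $m$ attain $\mathcal O_M$, and put
\[
J=\{1,\dots,m\},\quad L=\{1,\dots,M\},\quad U=\{M+1,\dots,n\},\quad\mathcal B=|\theta_U|^2\leqslant\mathcal O_M.
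\]
Let $\Sigma$ be the covariance matrix of $(\int_0^T\varphi_jdZ)_{j\leqslant n}$, so that $\|\Sigma\|_\op\leqslant\cR$. Let $D$ be the $n\times r$ matrix with entries $q_\ell^\top Y_j$, and let $D_j$ be its $j$-th row. By Lemma \ref{reduction}, the columns of $D$ and the vector $\xi/\eps$ are independent with law $\mathcal N(0,\Sigma)$. Also $v_j^\star=\eps^2|D_j|^2/r$.

{\bf Step 1 (eliminating $\Gamma$).} Let $G=D_U^\top D_U$. Project one column of $D_U$ orthogonally to the others. Conditionally on the others, the result is a centered Gaussian vector whose covariance has norm at most $\cR$ and trace in $[\ft-\cR r,\ft]$. By Lemma \ref{gauss}(3) it is almost surely nonzero, so $G$ is invertible. For the $\ell$-th column its squared norm is $1/(G^{-1})_{\ell\ell}$, and the same lemma gives
\begin{equation}\label{negative}
(\E[(\tr G^{-1})^6])^{1/6}\leqslant Cr/\ft.
\end{equation}
For $w=w_\star+\sum_\ell x_\ell q_\ell$, one has $w^\top\widehat Sw=|y_U^\star+D_Ux|^2$, which is minimal at $x=-G^{-1}D_U^\top y_U^\star$. The form $\widehat S$ has matrix $G$ in the family $(q_\ell)$. By Lemma \ref{reduction}, the other directions of $\one^\perp$ play no role. Put
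\[
A=D_LG^{-1}D_U^\top,\qquad P=D_UG^{-1}D_U^\top,\qquad e=Ay_U^\star.
\]
Then the quantities computed from $\widehat S$ are
\begin{equation}\label{representation}
y=y_L^\star-e,\qquad\widehat v_j=\frac1r|(\Id-P)y_U^\star|^2\,D_jG^{-1}D_j^\top,
\end{equation}
and $AA^\top=D_LG^{-1}D_L^\top$. Apply Lemma \ref{aggregation} with the noise $\xi'=\xi_L-e$ and $g=(\one_{j\leqslant m})_j$:
\begin{equation}\label{basic}
\|\widetilde b'_{\widehat S,M}-b_0'\|^2\leqslant\|b_0'-\Pi_mb_0'\|^2+|\xi_J'|^2+\Delta_m.
\end{equation}

{\bf Step 2 (the exceptional event).} Define
\[
\Omega_1=\{\|G/\ft-\Id\|_\op\leqslant\delta\},\qquad
\Omega_0=\Omega_1\cap\big\{\big||(\Id-P)\xi_U|^2-\eps^2\ft\big|\leqslant\delta\eps^2\ft\big\}.
\]
Lemma \ref{gauss}(1), applied on a $1/4$-net of the unit sphere of $\R^r$, gives $\mathbb P(\Omega_1^c)\leqslant2\cdot9^r\exp(-\delta^2d/64)$. Given $D$, the covariance of $(\Id-P)\xi_U/\eps$ has norm at most $\cR$ and trace in $[(1-\eta)\ft,\ft]$. The same lemma and the choice of $\eta_0$ then give $\mathbb P(\Omega_0^c)\leqslant4\exp(-\delta^2d/128)$.

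Since $2|y_j\xi_j'|-y_j^2/2\leqslant2(\xi_j')^2$, (\ref{representation}) implies
\[
|\xi_J'|^2+\Delta_m\leqslant3|\xi'|^2+2\widehat v(L)\leqslant6|\xi_L|^2+8\|D_L\|_F^2\tr(G^{-1})|y_U^\star|^2.
\]
By H\"older's inequality, (\ref{negative}) and the equivalence of Gaussian moments, the $\mathbb L^2(\mathbb P)$-norm of the right-hand side is at most
\[
C\eps^2V(M)+C\,rV(M)\,\frac r\ft\,(\mathcal B+\eps^2\ft)\leqslant Cd^2(\mathcal B+\lambda d).
\]
By the Cauchy--Schwarz inequality and $1/d\leqslant\eta$,
\begin{equation}\label{bad}
\E[(|\xi_J'|^2+\Delta_m)\one_{\Omega_0^c}]\leqslant C(\eta\mathcal B+\lambda).
\end{equation}

{\bf Step 3 (the variance term).} Write $e=e^0+e^1$, with $e^0=A\theta_U$ and $e^1=A\xi_U$. The event $\Omega_1$ depends only on $D$, and $\|G^{-1}\|_\op\leqslant2/\ft$ on it. By Lemma \ref{gauss}(2), $\E\|D_L\|_\op^2\leqslant C\eta\ft$. Therefore
\begin{equation}\label{A}
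\E[\|A\|_\op^2\one_{\Omega_1}]\leqslant C\eta,\qquad\E[|e^0|^2\one_{\Omega_1}]\leqslant C\eta\mathcal B.
\end{equation}
Given $D$, the vector $e^1$ is centered Gaussian with covariance $K\preceq\lambda AA^\top$. On $\Omega_1$,
\begin{equation}\label{K}
K_{jj}\leqslant2\lambda|D_j|^2/\ft\leqslant2\eta v_j^\star.
\end{equation}
The dependence between low and high frequencies enters through the cross term. On $\Omega_1$,
\[
|\E(\xi_J^\top e_J\mid D)|=\eps^2|\tr(D_JG^{-1}D_U^\top\Sigma_{U,J})|
\leqslant\frac{2\eps^2}\ft\|D_J\|_F\|\Sigma_{J,U}D_U\|_F.
\]
We have $\E\|D_J\|_F^2=rV(m)$. Since $\Sigma^2\preceq\cR\Sigma$,
\[
\E\|\Sigma_{J,U}D_U\|_F^2\leqslant r\cR\|\Sigma_{J,U}\|_F^2\leqslant r\cR^2V(m).
\]
Thus $|\E[\xi_J^\top e_J\one_{\Omega_1}]|\leqslant2\eta\eps^2V(m)$. With (\ref{A}) and (\ref{K}), this gives
\begin{equation}\label{variance}
\E[|\xi_J'|^2\one_{\Omega_1}]\leqslant(1+6\eta)\eps^2V(m)+C\eta\mathcal B.
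\end{equation}

{\bf Step 4 (the selection term).} Work on $\Omega_0$. Expanding the square gives
\[
\big||(\Id-P)y_U^\star|^2-\eps^2\ft\big|\leqslant3\delta\eps^2\ft+2\mathcal B/\delta,
\]
and the eigenvalues of $\ft G^{-1}$ lie in $[1-2\delta,1+2\delta]$. By (\ref{representation}),
\begin{equation}\label{penalty}
|\widehat v_j-v_j^\star|\leqslant\Big(8\delta+\frac{4\mathcal B}{\delta\eps^2\ft}\Big)v_j^\star.
\end{equation}
For $s=\pm1$, substituting $y_j=y_j^\star-e_j$ and $\xi_j'=\xi_j-e_j$ gives
\begin{align}
\big(2sy_j\xi_j'-\tfrac12y_j^2\big)-\big(2sy_j^\star\xi_j-\tfrac12(y_j^\star)^2\big)
&\leqslant|e_j|(3|\theta_j|+5|\xi_j|)+2e_j^2\notag\\
&\leqslant\delta(\theta_j^2+\xi_j^2)+10e_j^2/\delta.\label{perturbation}
\end{align}
Let $\mathcal D$ be as in (\ref{ED}), so that $\E\mathcal D\leqslant C\lambda$. Let
\[
\mathcal D'=\max_{0\leqslant k\leqslant M}\sum_{j\in I_{k,m}}((e_j^1)^2-2K_{jj}).
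\]
Lemma \ref{maximal}, applied to $e^1$ conditionally on $D$, gives $\E(\mathcal D'\mid D)\leqslant C\|K\|_\op$. By (\ref{A}), $\E[\mathcal D'\one_{\Omega_1}]\leqslant C\lambda$. For $I=I_{k,m}$, these definitions and (\ref{K}) give
\[
|\theta_I|^2+|\xi_I|^2\leqslant2a(I)+\mathcal D,\qquad v^\star(I)\leqslant2a(I)+\mathcal D,
\]
\[
|e_I|^2\leqslant2|e^0|^2+2\mathcal D'+8\eta v^\star(I).
\]
Sum (\ref{perturbation}) and twice (\ref{penalty}) over $I$, and add (\ref{drift}). The coefficient of $a(I)$ in the resulting bound is
\[
(8\delta-\tfrac12)+2\delta+160\eta/\delta+32\delta\leqslant0.
\]
Therefore, on $\Omega_0$,
\[
\Delta_m\leqslant C\Big(\mathcal D+\mathcal D'+|e^0|^2+\frac{\mathcal B\,v^\star(L)}{\eps^2\ft}\Big).
\]
Since $\E v^\star(L)=\eps^2V(M)\leqslant\eta\eps^2\ft$, we obtain $\E[\Delta_m\one_{\Omega_0}]\leqslant C(\lambda+\eta\mathcal B)$. Insert this bound, (\ref{bad}) and (\ref{variance}) into (\ref{basic}), and use $\mathcal B\leqslant\mathcal O_M$.
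\end{proof}

\begin{remark}
If $\varphi_1,\dots,\varphi_n$ are step functions on a grid with $n$ intervals, then $\widetilde b'_{\widehat S,M}$ uses only the values of $\mathbf X$ on that grid. For Brownian noise, $\eta=(N+M)/(n-M)$.
\end{remark}

\subsection{A lower bound for unknown correlations}
Consider the noise $Z=\sum_{j\leqslant n}\zeta_j\int_0^\cdot\varphi_j$, with independent standard Gaussian $\zeta_j$. Then $\cR=1$ and $V(m)=m\wedge n$. For $b_0'\in\mathcal S_n$, this is the same experiment as observing $Y_1,\dots,Y_n$ under Brownian noise.

\begin{theorem}\label{lower}
For this noise, let $N\geqslant3$ and $1\leqslant m\leqslant n$. Every estimator $\widehat f$ that does not depend on $\Gamma$ satisfies
\[
\sup_\Gamma\ \sup_{b_0'\in\mathcal S_m}\frac{\E\|\widehat f-b_0'\|^2}{m\,\eps^2(\Gamma)}\geqslant1+\frac{N-2}{(n-m-N+1)_+},
\]
where $\Gamma$ ranges over the invertible correlation matrices, and the right-hand side is infinite if the denominator vanishes.
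\end{theorem}

The unit diagonal of $\Gamma$ is an obstacle to such a bound, because the variances of the drift-free differences $X^i-X^k$ determine $\Gamma$. The construction below makes this information negligible.

\begin{proof}
Let $\Lambda$ be the supremum, which we may assume finite, and let $r=N-2$.

{\bf Step 1 (a family of correlation matrices).} Let $\xi$, $\zeta$ and the columns $D^1,\dots,D^r$ of a matrix $D$ be independent standard Gaussian vectors of $\R^n$. For $\theta\in\R^m\times\{0\}^{n-m}$ and $x\in\R^r$, put $z=\theta+Dx+\xi$. For $\delta>0$ small enough, depending on $x$, define positive numbers $s_0,\dots,s_r$ by
\[
s_0^2=1-\delta^2(1+|x|^2),\qquad s_\ell^2=1-\delta^2(2+|x|^2+2x_\ell).
\]
Consider the $N$ vectors
\begin{equation}\label{family}
\delta z-s_0\zeta,\qquad\delta z+s_0\zeta,\qquad\delta(z+D^\ell)+s_\ell\zeta\quad(1\leqslant\ell\leqslant r).
\end{equation}
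Each has law $\mathcal N(\delta\theta,\Id)$, and the centered rows of the matrix they form are i.i.d.\ and nondegenerate. So they are the coefficient vectors of a sample from (\ref{model}), with $b_0'=\delta\sum_j\theta_j\varphi_j$ and an invertible correlation matrix $\Gamma$. Their differences span $\zeta,D^1,\dots,D^r$, and every combination with weights summing to $1$ contains the term $\delta\xi$. Hence $\eps^2(\Gamma)=\delta^2$.

An invertible linear map depending only on $\delta$ sends (\ref{family}) to
\[
\big(z,\ s_0\zeta,\ (D^\ell+\delta^{-1}(s_\ell-s_0)\zeta)_\ell\big).
\]
Since $s_\ell=1+O(\delta^2)$, the total variation distance $t_\delta(\theta,x)$ between the law of this Gaussian vector and that of $(z,\zeta,D)$ tends to $0$ with $\delta$. Set $t_\delta=1$ when the $s_\ell$ are undefined. The first $m$ coefficients of $\widehat f/\delta$ define a function $\widehat\theta_\delta$ of the transformed sample. For every $b>0$, $\theta$ and $x$,
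\begin{equation}\label{truncated}
\E\big[|\widehat\theta_\delta(z,\zeta,D)-\theta|^2\wedge b\big]\leqslant m\Lambda+b\,t_\delta(\theta,x).
\end{equation}

{\bf Step 2 (the Bayes risk).} Give $(\theta_1,\dots,\theta_m,x)$ the prior $\mathcal N(0,\alpha^{-1}\Id)$. Let $D_L$ consist of the first $m$ rows of $D$, and let $G=D^\top D-D_L^\top D_L$. By block inversion of the posterior precision matrix, the law of $(\theta_1,\dots,\theta_m)$ given $(z,\zeta,D)$ is Gaussian with covariance
\[
K_\alpha=\frac{\Id}{1+\alpha}+\frac1{(1+\alpha)^2}D_L\Big(G+\alpha\Id+\frac\alpha{1+\alpha}D_L^\top D_L\Big)^{-1}D_L^\top.
\]
By Anderson's inequality \cite{A}, among balls of a given radius, the one centered at the mean has the largest Gaussian measure. So the posterior mean minimizes the truncated Bayes risk. Integrate (\ref{truncated}) against the prior, let $\delta\to0$, and then let $b\to\infty$. This gives $m\Lambda\geqslant\E\tr K_\alpha$.

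Now let $\alpha\to0$. If $n-m<r$, then $G$ has a nontrivial kernel, on which $D_L$ almost surely does not vanish, and $\tr K_\alpha\to\infty$. Otherwise, $\tr K_\alpha\to m+\tr(D_LG^{-1}D_L^\top)$. Since $D_L$ is independent of $G$ and $1/(G^{-1})_{\ell\ell}$ has law $\chi^2_{n-m-r+1}$, this limit has expectation $m+mr/(n-m-r-1)_+$. Fatou's lemma concludes.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Take $m=M=N$, so that $d=n-N$ and $\mathcal O_N\leqslant N\eps^2$ for $b_0'\in\mathcal S_N$. If $d<N$, no estimator ignoring $\Gamma$ has risk at most $C_1\mathcal O_N+C_2\eps^2$ for all $b_0$ and $\Gamma$, whatever the finite constants $C_1$ and $C_2$. If $d\geqslant N$, such a bound forces $C_1\geqslant1+(N-2)/d-C_2/N$. Theorem \ref{finite} achieves $C_1=1+CN/d$ and $C_2=C$ as soon as $d\geqslant2N/\eta_0$. In particular, the condition $V(\infty)=\infty$ cannot simply be removed from (\ref{headline}).
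\item A threshold of order $N$ persists under the restriction $\mathfrak R_N\leqslant3/N$. For even $N\geqslant4$, take $r=N/2-1$ and $D^0=0$, and replace (\ref{family}) by the vectors $\delta(z+D^\ell)\pm s_\ell\zeta^\ell$, $0\leqslant\ell\leqslant r$, with independent standard Gaussian $\zeta^\ell$. This sample is equivalent to $(z,D,(s_\ell\zeta^\ell)_\ell)$, and $\mathfrak R_N\to2/N$ as $\delta\to0$. The same proof gives the lower bound $1+r/(n-m-r-1)_+$.
\end{enumerate}
\end{remark}

\subsection{Application to the models of Section \ref{sec_examples}}
Consider the noise and the basis of Section \ref{sec_fbm}. For $\beta,\varrho>0$, let $\Theta=\{f:\sum_jj^{2\beta}\langle f,\varphi_j\rangle^2\leqslant\varrho^2\}$, and recall that $\gamma=2-2H$. Put
\[
\mathcal P(\eps)=\frac1\gamma\big((2\beta+\gamma)\varrho^2\big)^{\frac\gamma{2\beta+\gamma}}
\Big(\frac{\beta\mathfrak a\eps^2}{\beta+\gamma}\Big)^{\frac{2\beta}{2\beta+\gamma}}.
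\]

\begin{corollary}\label{pinsker}
Let $\widetilde b'=\widetilde b'_{\widehat\Gamma,\infty}$, with $\nu=1/(2+|\log\eps^2(\widehat\Gamma)|)$. As $\eps\to0$, uniformly in $N\geqslant2$ and $\Gamma$,
\[
\sup_{b_0'\in\Theta}\E\|\widetilde b'-b_0'\|^2\sim\inf_{\widehat f}\sup_{b_0'\in\Theta}\E\|\widehat f-b_0'\|^2\sim\mathcal P(\eps).
\]
The infimum includes estimators that use $\Gamma$, $H$, $\sigma$, $\sigma_\phi$, $\beta$ and $\varrho$, none of which is used by $\widetilde b'$.
\end{corollary}

For a single path with long memory, the rate goes back to Wang \cite{W}. The filter and the prior below are those of Pinsker \cite{P}.

\begin{proof}
Define the real number $k$ by $\beta\mathfrak a\eps^2k^{2\beta+\gamma}=(\beta+\gamma)(2\beta+\gamma)\varrho^2$, and let $g_j=(1-(j/k)^\beta)_+$. By Proposition \ref{fbm} and comparison of sums with integrals,
\begin{equation}\label{sums}
\sum_jv_jg_j\sim\frac{\beta\mathfrak a\eps^2k^\gamma}{\gamma(\beta+\gamma)}=\mathcal P(\eps),\qquad
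\sum_jv_jg_j(1-g_j)\sim\varrho^2k^{-2\beta}.
\end{equation}
On $\Theta$, $\mathcal R(g)\leqslant\varrho^2k^{-2\beta}+\sum_jv_jg_j^2\sim\mathcal P(\eps)$. The number $\nu$ is almost surely deterministic. Since $\eps^2/\mathcal P(\eps)$ is a multiple of a positive power of $\eps$, we have $\nu^{-\overline\kappa}\Psi(\mathcal P(\eps))=o(\mathcal P(\eps))$. The upper bound follows from (\ref{oracle2}).

For the lower bound, put $\underline v_j=\eps^2\sigma^2c_H/J_{2H-1}(\varphi_j)$. By Proposition \ref{fbm}, (\ref{sums}) also holds with $\underline v_j$ in place of $v_j$. Plancherel's identity, the Cauchy--Schwarz inequality and (\ref{spectral}) give $\eps^2\|\tau\|_R^2\geqslant\underline v_j\langle\tau,\varphi_j\rangle^2$ for every step function $\tau$.

Fix $\delta\in(0,1)$. For $j<k$, draw independent $\theta_j\sim\mathcal N(0,t_j)$ with $t_j=(1-\delta)\underline v_jg_j/(1-g_j)$, and set the other coefficients to $0$. Reveal all coefficients but $\theta_j$. By Lemma \ref{reduction}, the remaining information on $\theta_j$ is a path of $O=\theta_j\int_0^\cdot\varphi_j+\eps Z$. By joint Gaussianity, the Bayes estimator of $\theta_j$ is a mean-square limit of integrals $\int_0^T\tau\,dO$ of step functions. With $x=\langle\tau,\varphi_j\rangle$, such an integral has mean squared error at least
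\[
t_j(1-x)^2+\underline v_jx^2\geqslant\frac{t_j\underline v_j}{t_j+\underline v_j}\geqslant(1-\delta)\underline v_jg_j.
\]
So the Bayes risk is at least $(1-\delta+o(1))\mathcal P(\eps)$.

The vector $(j^\beta\theta_j)_{j<k}$ has variances $(1-\delta)k^{2\beta}\underline v_jg_j(1-g_j)$. Their sum tends to $(1-\delta)\varrho^2$, and their maximum is $O(k^{-\chi})$ with $\chi=1\wedge(\beta+\gamma)$. By Lemma \ref{gauss}(1), the prior probability of $\Theta^c$ is $O(\exp(-ck^\chi))$ for some $c>0$. Projecting onto the closed convex set $\Theta$, we may assume that $\widehat f\in\Theta$. Its loss then has a bounded second moment under the prior, so $\Theta^c$ contributes $o(\mathcal P(\eps))$ to its Bayes risk. Letting $\delta\to0$ concludes.
\end{proof}

For instance, take the factor model of Section \ref{sec_factor} with $\rho_i=(i+1)^{-\alpha}$, $0<\alpha<1/2$, and $H\geqslant1/2$. All the assumptions of \cite{M} hold, and (\ref{marie}) gives the rate $N^{-4\alpha\beta/(2\beta+1)}$ on $\Theta$. By Proposition \ref{factor} and Corollary \ref{pinsker}, the risk of $\widetilde b'$ is $O(N^{-2\beta/(2\beta+2-2H)})$ for every such $\alpha$, without knowledge of the loadings.

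\end{document}
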